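\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Random moment problems for Chebyshev systems:\\ the optimal rate and the limit laws of the nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A uniformly distributed point in the moment space of a Chebyshev system of $2n$ continuously differentiable functions on $[0,1]$, one of them constant, determines $n$ random nodes. For the powers these are the roots of the random orthogonal polynomial of Birke and Dette. We show that for every such system the empirical distribution function of the nodes is within order $n^{-1/2}$ of its mean, and that this order is attained. We then determine all limit laws on this scale. When the mean converges to a continuous distribution function, the possible limit processes are exactly the Brownian motions indexed by real trees of total length at most $1/4$. In particular, the Brownian bridge never occurs.
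\end{abstract}

\section{Introduction}

Let $u_0=1,u_1,\dots,u_{2n-1}$ be continuously differentiable functions on $[0,1]$ such that the vector $u=(u_0,\dots,u_{2n-1})^T$ satisfies
\begin{equation}\label{cheb}
\det\big(u(s_1),\dots,u(s_{2n})\big)\neq0\qquad\text{for all }0\le s_1<\dots<s_{2n}\le1 .
\end{equation}
In this paper a \emph{Chebyshev system of order $2n$} always means a system with these properties. Its moment space is the convex body
\[
\mathcal M(u)=\Big\{\int_0^1(u_1,\dots,u_{2n-1})^T\,d\eta\ \Big|\ \eta\text{ is a probability measure on }[0,1]\Big\}.
\]
Each interior point of $\mathcal M(u)$ is represented by exactly one measure
\[
\eta^-=\sum_{i=1}^nW_i\,\delta_{X_i},\qquad 0<X_1<\dots<X_n<1,\quad W_i>0,
\]
its lower principal representation, and each probability measure of this form represents an interior point [see Karlin and Studden (1966), Chapter II]. We call $X_1,\dots,X_n$ the \emph{nodes}. We choose the moment point uniformly at random in $\mathcal M(u)$ and put
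\begin{equation}\label{Gn}
F_n(x)=\frac1n\#\{i\mid X_i\le x\},\qquad \bar F_n=EF_n,\qquad G_n=\sqrt n\,(F_n-\bar F_n).
\end{equation}

For the powers $u_j(x)=x^j$ this model goes back to Chang, Kemperman and Studden (1993), who proved that any fixed number of the random moments is asymptotically normal. Later work treats large deviations, trigonometric moments, unbounded intervals, other distributions and constraints [see e.g.\ Gamboa and Lozada-Chang (2004), Lozada-Chang (2005), Dette and Nagel (2012) or Dette, Tomecki and Venker (2018, 2020)]. The nodes of the powers are the roots of a random orthogonal polynomial of degree $n$. Birke and Dette (2009) showed that they form a Jacobi ensemble with $\beta=4$ [see also Gamboa and Rouault (2010)] and that $F_n$ converges almost surely to the arcsine law. By Killip (2008), the fluctuations of $F_n(x)$ are in this case only of order $\sqrt{\log n}/n$. All these results rest on canonical moments or similar explicit coordinates, which are not available for a general Chebyshev system. We know of no earlier limit theorem for the nodes in that generality.

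We ask how far the strong law of Birke and Dette extends, and how much of the rigidity of the roots survives. We prove that $\sup_x|G_n(x)|$ is bounded in $L^4$ by an absolute constant, so that $F_n-\bar F_n\to0$ almost surely for every sequence of Chebyshev systems (Theorem \ref{t1}). The rate $n^{-1/2}$ cannot be improved, even for the initial sections of one fixed sequence of rational functions (Theorem \ref{t4}).

This is the rate of an independent sample, but the limit laws are of a different kind, and our main result is a complete list of them. Theorem \ref{t2} gives the list for the finite dimensional distributions, with no assumption on the sequence of systems. Theorem \ref{t3} treats sequences for which $\bar F_n$ converges to a continuous distribution function. The processes which occur as limits of $G_n$ are then exactly the centered Gaussian processes with covariance
\begin{equation}\label{snake}
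E\,G(s)G(t)=\min_{s\le x\le t}h(x),\qquad 0\le s\le t\le1,
\end{equation}
where $h\ge0$ is continuous, vanishes at $0$ and $1$, and has total variation at most $1/2$. Such a process is Brownian motion indexed by the real tree coded by $h$, also known as the head of the Brownian snake with lifetime $h$ [see Le Gall (2005)]. The length of the tree is half the total variation of $h$. The powers correspond to $h=0$. The systems which we construct for a prescribed $h$ depend on $n$.

Section 2 provides the tools, and Section 3 contains the limit theorems. We replace canonical moments by a dimer model on a planar graph, which comes from Postnikov's (2006) description of matrices with nonnegative maximal minors. Two independent copies of this model differ along disjoint cycles [see Kenyon (2014) or Lam (2015)], and the tree in (\ref{snake}) records how these cycles are nested. One step of the proof shows that the number of nodes in an interval is a sum of independent Bernoulli variables. This property is classical for determinantal processes with Hermitian kernels, and it has been studied for $\beta$-ensembles [see Forrester and Lebowitz (2014) and the recent preprint arXiv:2612.45702]. We need it for general Chebyshev systems and for subgraphs of the dimer graph, and we obtain it by adapting the Christoffel--Darboux type identities of Heilmann and Lieb (1972) and Bencs (2018). Our examples were suggested by the correlations between $x$ and $-x$ which Canali and Kravtsov (1995) observed in weakly confined matrix ensembles.

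\section{Random nodes, planar matchings and rational systems}

The law of the nodes depends only on the linear span of the system. We may therefore assume that the determinants in (\ref{cheb}) are positive. Then
\[
D(x)=\det\big(u(x_1),u'(x_1),\dots,u(x_n),u'(x_n)\big)\ge0\qquad(x_1<\dots<x_n).
\]
For the powers, $D(x)=\prod_{i<j}(x_i-x_j)^4$, and the following lemma is contained in Birke and Dette (2009) and Gamboa and Rouault (2010).

\begin{lemma}\label{l1}
The vector of nodes has a density proportional to $D$. It is independent of $(W_1,\dots,W_n)$, which has the Dirichlet distribution with parameters $(2,\dots,2)$.
\end{lemma}

\begin{proof}
The map from nodes $x$ and weights $w$ to moments is a continuously differentiable bijection onto the interior of $\mathcal M(u)$. Its Jacobian with respect to $x_1,\dots,x_n,w_1,\dots,w_{n-1}$ has absolute value $w_1\cdots w_nD(x)$. To see this, subtract in $D(x)$ the column $u(x_n)$ from the other columns $u(x_i)$ and expand along the first row. The area formula gives the assertion.
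\end{proof}

We now discretize. Fix $K\ge n$ and put $v_i=u(i/(2K))$ for $1\le i\le2K$. All maximal minors of the matrix $(v_1,\dots,v_{2K})$ are positive. We use the following theorem of Postnikov (2006), in the form given by Lam (2015), Theorem 2.1.

\medskip\noindent
\emph{There is a finite bipartite graph with positive edge weights, embedded in a closed disc, with the following properties. It meets the boundary circle in white vertices $1,\dots,2K$ of degree one, in this cyclic order. For a set $I$ of boundary vertices, the total weight of the matchings which cover exactly the vertices outside $I$ equals the minor $\det(v_i)_{i\in I}$ if $|I|=2n$, and is zero otherwise.}

\medskip\noindent
Here the weight $\omega(M)$ of a set $M$ of edges is the product of its edge weights. Lam also allows black boundary vertices, which belong to $I$ when they are covered. To obtain the form above, move each of them into the disc and join it to a new white boundary vertex by an edge of weight one. Parallel edges can be merged by adding their weights.

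For $j=1,\dots,K$ join the vertices $2j-1$ and $2j$ by an edge of weight one along the circle. We call it a \emph{rim edge} and identify it with the point $j/K$. Let $\cG$ be the resulting graph, and choose a perfect matching $M$ of $\cG$ with probability proportional to $\omega(M)$. Then $M$ contains $n$ rim edges, and the probability that these are $j_1/K<\dots<j_n/K$ is proportional to
\[
(2K)^n\det(v_{2j_1-1},v_{2j_1},\dots,v_{2j_n-1},v_{2j_n})=D(j_1/K,\dots,j_n/K)+o(1).
\]
The error is uniform as $K\to\infty$ with $u$ fixed. By Lemma \ref{l1},
\begin{equation}\label{approx}
\text{the rim edges of $M$ converge in distribution to }(X_1,\dots,X_n)\text{ as }K\to\infty.
\end{equation}

\begin{lemma}\label{l2}
{\rm(a)} Two vertex-disjoint connected subgraphs of $\cG$ do not cross. That is, there are no rim edges $p_1<p_2<p_3<p_4$ with $p_1,p_3$ in one of them and $p_2,p_4$ in the other.

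{\rm(b)} A cycle $C$ of even length has an even number of rim edges $p_1<\dots<p_{2r}$, and these belong alternately to the two perfect matchings of $C$.
\end{lemma}

\begin{proof}
By the Jordan curve theorem, two arcs in the closed disc whose endpoints alternate on the circle must meet. This gives (a). It also shows that a cycle passes through its rim edges in their cyclic order on the circle, or in the reverse order. Between two successive rim edges the cycle follows a path in the bipartite graph from a white vertex to a white vertex. Such a path has even length, and (b) follows.
\end{proof}

For a real function $f$ of bounded variation on $[0,1]$ define
\[
\|f\|=\sup\big|f(p_1)-f(p_2)+\dots+f(p_{2r-1})-f(p_{2r})\big|,
\]
where the supremum is over all $r$ and all $p_1<\dots<p_{2r}$. This seminorm is at most the total variation of $f$, and $\|1_I\|\le1$ for every interval $I$. For a set $M$ of edges let $S_f(M)$ be the sum of $f$ over the rim edges in $M$. Denote the two perfect matchings of an even cycle $C$ by $C^+$ and $C^-$, where $C^+$ contains the leftmost rim edge if there is one. Lemma \ref{l2}(b) gives
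\begin{equation}\label{aC}
a_C(f):=S_f(C^+)-S_f(C^-)=f(p_1)-f(p_2)+\dots-f(p_{2r}),\qquad|a_C(f)|\le\|f\|.
\end{equation}

Let $\cH$ be a subgraph of $\cG$ which has a perfect matching. Let $M,M'$ be independent perfect matchings of $\cH$, each chosen with probability proportional to its weight. Their symmetric difference is a family $\cC$ of vertex-disjoint even cycles. Exchanging $M$ and $M'$ along one of these cycles preserves $\cC$ and $\omega(M)\omega(M')$. Hence
\begin{equation}\label{swap}
S_f(M)-S_f(M')=\sum_{C\in\cC}\epsilon_C\,a_C(f),\qquad \Var S_f(M)=\frac12E\sum_{C\in\cC}a_C(f)^2,
\end{equation}
where the signs $\epsilon_C$ do not depend on $f$ and, given $\cC$, are independent and symmetric. The choice $f=1$ shows that all perfect matchings of $\cH$ contain the same number $n_\cH$ of rim edges.

\begin{lemma}\label{l3}
Let $f$ be a nonconstant function of bounded variation. Let either $S=S_f(M)$ and $m=n_\cH$, or $S=\sum_{i=1}^nf(X_i)$ and $m=n$. Then the cumulants of $S$ satisfy
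\begin{equation}\label{cum}
\kappa_2\le\frac m2\|f\|^2,\qquad|\kappa_j|\le j!\,\Big(\frac{\|f\|}{\pi}\Big)^{j-2}\kappa_2\quad(j\ge3).
\end{equation}
If $f$ is the indicator of an interval, then $S$ is distributed as a sum of $m$ independent Bernoulli variables.
\end{lemma}

\begin{proof}
Consider first $S=S_f(M)$. A cycle in $\cC$ with a rim edge contains a rim edge of $M$, so there are at most $m$ such cycles. The bound on $\kappa_2$ follows from (\ref{aC}) and (\ref{swap}).

For any subgraph $\cH$ put $Z_\cH(z)=\sum_M\omega(M)e^{zS_f(M)}$, the sum being over its perfect matchings. For $z=\sigma+i\tau$ we have
\[
2i\,\im\big(Z_\cH'(z)\overline{Z_\cH(z)}\big)=\sum_{M,M'}\omega(M)\omega(M')\big(S_f(M)-S_f(M')\big)e^{zS_f(M)+\bar zS_f(M')}.
\]
Write the difference as a sum over cycles as in (\ref{swap}), and collect the terms of a fixed cycle $C$. The pair $(M,M')$ restricts on $C$ to $(C^+,C^-)$ or $(C^-,C^+)$. On the graph $\cH-C$, obtained by deleting the vertices of $C$, it is an arbitrary pair of perfect matchings. Therefore
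\[
\im\big(Z_\cH'(z)\overline{Z_\cH(z)}\big)=\sum_C\omega(C)\,e^{\sigma S_f(C)}\,a_C(f)\sin\big(\tau a_C(f)\big)\,|Z_{\cH-C}(z)|^2,
\]
where $C$ runs over the even cycles of $\cH$. By (\ref{aC}), the function $Z(z)=Ee^{zS}$ thus satisfies
\begin{equation}\label{pos}
\im\big(Z'(z)\overline{Z(z)}\big)\ge0\qquad\text{for }0\le\im z\le\pi/\|f\|.
\end{equation}
The function $f$ is bounded and has at most countably many discontinuities, and the nodes have a density. By (\ref{approx}), the bound on $\kappa_2$ and (\ref{pos}) therefore also hold for $S=\sum f(X_i)$. From here on we treat both cases together.

Just above a zero of $Z$, the imaginary part of $Z'/Z$ is negative. So (\ref{pos}) excludes zeros with $0<\im z<\pi/\|f\|$. Since $Z$ is positive on the real line, it has no zeros in the strip $|\im z|<\pi/\|f\|$. For $0<r<\pi/\|f\|$ the function
\[
g(\theta)=\im\frac{Z'}{Z}(re^{i\theta})=\sum_{j\ge1}\frac{\kappa_{j+1}}{j!}\,r^j\sin j\theta
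\]
is nonnegative on $[0,\pi]$. Following Rogosinski (1932), we use $|\sin j\theta|\le j\sin\theta$ to get
\[
\frac{|\kappa_{j+1}|}{j!}\,r^j=\frac2\pi\Big|\int_0^\pi g(\theta)\sin j\theta\,d\theta\Big|\le j\,\kappa_2\,r .
\]
Letting $r\uparrow\pi/\|f\|$ proves (\ref{cum}).

If $f$ is the indicator of an interval, then $\|f\|\le1$, so the polynomial $E\zeta^S$ has all its zeros in $(-\infty,0]$. Its degree is at most $m$. Hence it is a product of $m$ factors $1-p+p\zeta$ with $0\le p\le1$.
\end{proof}

Our examples are built from rational functions. Let $q$ be a polynomial of degree $2n-2$ which is positive on $[0,1]$. The space $\mathcal R(q)=\{p/q\mid\deg p\le2n-1\}$ contains the constants and is spanned by a Chebyshev system of order $2n$. By Lemma \ref{l1} its nodes have the density
\[
\rho_q(x)=\text{const}\cdot\prod_{i<j}(x_i-x_j)^4\prod_{i=1}^nq(x_i)^{-2}.
\]
The next lemma says that a pair of poles close to the interval creates one new, almost independent node. We denote by $Y,Y_1,Y_2,\dots$ independent random variables with density $2/(\pi(1+t^2)^2)$.

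\begin{lemma}\label{l4}
Let $X_1,\dots,X_n$ be the nodes of $\mathcal R(q)$, independent of $Y$. Let $0<y<1$ and $q_\varepsilon(x)=q(x)\big((x-y)^2+\varepsilon^2\big)$. As $\varepsilon\downarrow0$, the total variation distance between the set of nodes of $\mathcal R(q_\varepsilon)$ and the set $\{X_1,\dots,X_n,y+\varepsilon Y\}$ tends to zero.
\end{lemma}

\begin{proof}
Write the node of $\mathcal R(q_\varepsilon)$ nearest to $y$ as $y+\varepsilon t$, and the other nodes as $x_1<\dots<x_n$. The density of $(x,t)$ is proportional to $\rho_q(x)(1+t^2)^{-2}$ times
\[
1\{0\le y+\varepsilon t\le1\}\prod_{i=1}^n1\{|\varepsilon t|<|x_i-y|\}\,\frac{(x_i-y-\varepsilon t)^4}{\big((x_i-y)^2+\varepsilon^2\big)^2}.
\]
This factor is at most $16^n$ and tends to $1$ almost everywhere. By dominated convergence, the density of $(x,t)$ converges in $L^1$ to that of $(X_1,\dots,X_n,Y)$.
\end{proof}

We call a finite family of intervals $[l_i,r_i]\subset(0,1)$ \emph{laminar} if all the endpoints are distinct and any two of the intervals are nested or disjoint.

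\begin{lemma}\label{l5}
Let $[l_i,r_i]$, $1\le i\le n-1$, be a laminar family. Let $\xi_1,\dots,\xi_{n-1}$ be independent, with $\xi_i$ uniform on $\{l_i,r_i\}$, and put $T(x)=\#\{i\mid\xi_i\le x\}$. There are a Chebyshev system of order $2n$ and a coupling such that
\[
P\Big(\sup_x|nF_n(x)-T(x)|\le2\Big)\ge1-\frac1n .
\]
In particular $\sup_x|n\bar F_n(x)-ET(x)|\le3$.
\end{lemma}

\begin{proof}
Put $\delta=1/(2n^2)$ and choose $R>1$ with $P(1/R\le|Y|\le R)\ge1-\delta$. Number the intervals by decreasing length, so that $[l_i,r_i]$ contains no endpoint of an earlier interval. Start from $q=1$, which gives a single uniformly distributed node $U$. We apply Lemma \ref{l4} successively with parameters $y_i,\varepsilon_i$, in such a way that the sets
\[
E_i^-=y_i-\varepsilon_i[1/R,R],\qquad E_i^+=y_i+\varepsilon_i[1/R,R]
\]
are disjoint subintervals of $(0,1)$ and are arranged in the same order as the points $l_i,r_i$. This is possible, because $l_i$ and $r_i$ lie in the same component of the complement of the earlier endpoints in $(0,1)$. We take $y_i$ in the corresponding component of the complement of the earlier sets $E_j^\pm$. Then we take $\varepsilon_i$ so small that $E_i^\pm$ lie in this component and the distance in Lemma \ref{l4} is at most $\delta$.

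Let $u$ be the resulting system. Under a suitable coupling, with probability at least $1-2n\delta$, its nodes are $U$ and the points $y_i+\varepsilon_iY_i$, and the $i$th of these lies in $E_i^-\cup E_i^+$. Choose disjoint compact intervals in $(0,1)$ around the points $l_i,r_i$, and an increasing diffeomorphism $\psi$ of $[0,1]$ which maps them onto the sets $E_i^-,E_i^+$. The Chebyshev system $u\circ\psi$ has the same moment space as $u$, and its nodes are the preimages under $\psi$ of the nodes of $u$. Put $\xi_i=l_i$ if $Y_i<0$ and $\xi_i=r_i$ otherwise. Any $x$ lies in at most one of the chosen intervals, and the node $\psi^{-1}(U)$ changes the count by at most one. This proves the lemma.
\end{proof}

For later use we note that
\begin{equation}\label{covT}
\operatorname{Cov}\big(T(s),T(t)\big)=\tfrac14\,\#\{i\mid l_i\le s,\ t<r_i\}\qquad(s\le t).
\end{equation}

\section{Asymptotic fluctuations of the nodes}

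A \emph{sequence of systems} consists of one Chebyshev system of order $2n$ for each $n$. No relation between different values of $n$ is assumed. We begin with the strong law.

\begin{theorem}\label{t1}
For every Chebyshev system of order $2n$,
\[
\sup_x\Var G_n(x)\le\frac14\qquad\text{and}\qquad\Big(E\sup_x|G_n(x)|^4\Big)^{1/4}\le9 .
\]
Consequently $\sup_x|F_n(x)-\bar F_n(x)|\to0$ almost surely for every sequence of systems, however the moment points for different $n$ are coupled.
\end{theorem}

\begin{proof}
The variance bound follows from the Bernoulli representation in Lemma \ref{l3}. Since $\bar F_n$ is continuous, we have almost surely $G_n=\tilde G_n\circ\bar F_n$, where
\[
\tilde G_n(t)=n^{-1/2}\big(\#\{i\mid\bar F_n(X_i)\le t\}-nt\big)
\]
is centered and vanishes at $0$ and $1$. Choose $J$ with $n\le2^J<2n$. For $1\le j\le J$ let $A_j$ be the largest absolute increment of $\tilde G_n$ over the $2^j$ dyadic intervals of length $2^{-j}$. The count in such an interval is a sum of independent Bernoulli variables with mean $\mu=n2^{-j}>1/2$. Its fourth central moment is at most $3\mu^2+\mu\le5\mu^2$. Hence
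\begin{equation}\label{Aj}
(EA_j^4)^{1/4}\le5^{1/4}\,2^{-j/4}.
\end{equation}
Using binary expansions at the multiples of $2^{-J}$, and monotonicity of the count between them, we obtain for $1\le l\le J$
\begin{equation}\label{chain}
\sup_t|\tilde G_n(t)|\le\sum_{j=1}^JA_j+\frac1{\sqrt n},\qquad
\sup_{|s-t|\le2^{-l}}|\tilde G_n(s)-\tilde G_n(t)|\le4\sum_{j=l}^JA_j+\frac2{\sqrt n}.
\end{equation}
The first inequality also holds for $J=0$. Since $5^{1/4}\sum_{j\ge1}2^{-j/4}<8$, it gives the bound in $L^4$. Thus $P(\sup|F_n-\bar F_n|>\varepsilon)\le9^4\varepsilon^{-4}n^{-2}$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

We turn to the limit laws. Fix $0<t_1<\dots<t_k<1$. For $0\le a<b\le k$ let $\chi_{ab}\in\mathbb R^k$ be the vector whose $j$th component is $1$ if $a<j\le b$ and $0$ otherwise.

\begin{theorem}\label{t2}
For every sequence of systems the vectors $(G_n(t_1),\dots,G_n(t_k))^T$ are tight. Every weak limit point is a normal distribution $\cN(0,\Sigma)$ with
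\begin{equation}\label{Sigma}
\Sigma=\sum_{0\le a<b\le k}c_{ab}\,\chi_{ab}\chi_{ab}^T,
\end{equation}
where
\begin{equation}\label{cond}
c_{ab}\ge0,\qquad\sum_{a<b}c_{ab}\le\frac14,\qquad c_{ab}\,c_{a'b'}=0\quad\text{if }a<a'<b<b'.
\end{equation}
Conversely, each of these distributions is the limit for some sequence of systems.
\end{theorem}

\begin{proof}
Put $t_{k+1}=1$, $I_0=[0,t_1]$ and $I_a=(t_a,t_{a+1}]$ for $1\le a\le k$.

\emph{Step 1: normality.} The covariance matrices are bounded by Theorem \ref{t1}. Consider a subsequence along which they converge to a matrix $\Sigma$. For $\theta\in\mathbb R^k$ apply (\ref{cum}) to $f=\sum_j\theta_j1_{[0,t_j]}$. The $r$th cumulant of $\sum_j\theta_jG_n(t_j)$ is then $O(n^{1-r/2})$ for $r\ge3$, so the vectors converge to $\cN(0,\Sigma)$. We have to show that $\Sigma$ satisfies (\ref{Sigma}) and (\ref{cond}).

\emph{Step 2: reduction to cycles joining two intervals.} Let $M,M'$ be independent random perfect matchings of $\cG$. Let $N,N'\in\mathbb Z^k$ be the vectors of their numbers of rim edges in $[0,t_1],\dots,[0,t_k]$. By (\ref{approx}) we can choose $K=K(n)$ such that $N$ is within total variation distance $1/n$ of $(nF_n(t_j))_{j\le k}$. Then
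\begin{equation}\label{diff}
(N-N')/\sqrt n\to\cN(0,2\Sigma)\quad\text{in distribution.}
\end{equation}
By (\ref{aC}) and (\ref{swap}), a cycle $C\in\cC$ contributes $\epsilon_C$ to the $j$th component of $N-N'$ if it has an odd number of rim edges in $[0,t_j]$. Otherwise it contributes zero.

For given $a<b<c$, at most one cycle of $\cC$ has rim edges in each of $I_a,I_b,I_c$. Indeed, three such edges of one cycle divide the circle into three arcs. By Lemma \ref{l2}(a) all rim edges of another cycle lie in one of these arcs, and each arc misses one of the three intervals. So at most $\binom{k+1}3$ cycles have rim edges in three or more intervals.

Say that a cycle has \emph{type} $(a,b)$, $a<b$, if all its rim edges lie in $I_a\cup I_b$, with an odd number in each of the two intervals. Such a cycle contributes $\epsilon_C\chi_{ab}$. Every other cycle with rim edges in at most two intervals contributes zero. If $L_{ab}$ denotes the number of cycles of type $(a,b)$ in $\cC$, it follows that
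\begin{equation}\label{char}
E\,e^{i\theta^T(N-N')/\sqrt n}=E\prod_{a<b}\Big(\cos\frac{\theta^T\chi_{ab}}{\sqrt n}\Big)^{L_{ab}}+o(1).
\end{equation}
Moreover $L_{ab}\le n$, and Lemma \ref{l2}(a) gives
\begin{equation}\label{noncross}
L_{ab}\,L_{a'b'}=0\qquad\text{if }a<a'<b<b'.
\end{equation}

\emph{Step 3: the expected number of cycles.} We claim that
\begin{equation}\label{length}
E\sum_{a<b}L_{ab}\le\frac n2+k(k+1).
\end{equation}
Fix $a<b$. For a cycle $C$ of type $(a,b)$ let $\alpha(C)$ and $\beta(C)$ be the convex hulls of its rim edges in $I_a$ and in $I_b$. By Lemma \ref{l2}(a), the $L=L_{ab}$ cycles of this type in $\cC$ can be numbered so that their hulls are disjoint and ordered as
\[
\alpha(C_1)<\dots<\alpha(C_L)<\beta(C_L)<\dots<\beta(C_1).
\]
Suppose that $L\ge2$, and define
\[
B_{ab}=\big(\max\alpha(C_1),\min\alpha(C_L)\big)\cup\big(\max\beta(C_L),\min\beta(C_1)\big)\subset I_a\cup I_b .
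\]
Let $\cH_{ab}$ be the union of those connected components of $\cG-C_1-C_L$ which have a rim edge in $B_{ab}$. These components cross neither $C_1$ nor $C_L$. Hence all rim edges of $\cH_{ab}$ lie in $B_{ab}$. Every cycle of $\cC$ with a rim edge in $B_{ab}$ is contained in $\cH_{ab}$, and this applies in particular to $C_2,\dots,C_{L-1}$.

Now fix a possible value $(C,C')$ of $(C_1,C_L)$, which determines the graph $\cH=\cH_{ab}$. The event $\mathcal E=\{L\ge2,\ C_1=C,\ C_L=C'\}$ occurs if and only if
\begin{itemize}
\item[(i)] $C$ and $C'$ belong to $\cC$, and
\item[(ii)] no component of $\cG-C-C'$ outside $\cH$ contains a cycle of $\cC$ of type $(a,b)$.
\end{itemize}
Given (i), the restrictions of $M$ and $M'$ to the components of $\cG-C-C'$ are independent perfect matchings, each with probability proportional to its weight. Condition (ii) does not involve $\cH$. So given $\mathcal E$, the restrictions to $\cH$ still have this law.

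Apply (\ref{swap}) to $\cH$ and $f=1_{I_a}$. For a cycle $\tilde C$ in $\cH$, the number $a_{\tilde C}(f)^2$ is $1$ if $\tilde C$ has type $(a,b)$ and $0$ otherwise. By Lemma \ref{l3}, the number of rim edges in $I_a$ of the restriction of $M$ to $\cH$ is a sum of $n_\cH$ independent Bernoulli variables. Its variance is at most $n_\cH/4$, and therefore
\[
E(L_{ab}-2\mid\mathcal E)\le n_\cH/2 .
\]
Put $n_{ab}=n_{\cH_{ab}}$ if $L_{ab}\ge2$ and $n_{ab}=0$ otherwise. We have shown that $EL_{ab}\le2+En_{ab}/2$.

The sets $B_{ab}$ for different types are disjoint. Otherwise two open intervals with four distinct endpoints would overlap, and an endpoint of one would lie in the other. Thus, say, a cycle of type $(a',b')\ne(a,b)$ would have a rim edge in $B_{ab}$. It would be contained in $\cH_{ab}$ and have all its rim edges in $I_a\cup I_b$, which is impossible. Since $n_{ab}$ counts rim edges of $M$ in $B_{ab}$, we conclude that $\sum n_{ab}\le n$. This proves (\ref{length}).

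\emph{Step 4: the covariance.} Along a further subsequence the bounded array $(L_{ab}/n)$ converges in distribution to a nonnegative array $(\Lambda_{ab})$. The limit satisfies (\ref{noncross}) almost surely, and $E\sum\Lambda_{ab}\le1/2$ by (\ref{length}). Put $Q=\sum\Lambda_{ab}\chi_{ab}\chi_{ab}^T$. From (\ref{diff}) and (\ref{char}), with $\sqrt r\,\theta$ in place of $\theta$, we obtain
\[
E\exp(-r\,\theta^TQ\theta/2)=\exp(-r\,\theta^T\Sigma\theta)\qquad\text{for all }r>0 .
\]
By uniqueness of Laplace transforms, $\theta^TQ\theta=2\theta^T\Sigma\theta$ almost surely. Taking all rational $\theta$ gives $Q=2\Sigma$ almost surely. The event $\sum\Lambda_{ab}\le1/2$ has positive probability. For almost every outcome in it, the numbers $c_{ab}=\Lambda_{ab}/2$ satisfy (\ref{Sigma}) and (\ref{cond}).

\emph{Step 5: the converse.} Assume (\ref{cond}). For each $a<b$ take $\lfloor4(n-1)c_{ab}\rfloor$ nested intervals with left endpoints in the interior of $I_a$ and right endpoints in the interior of $I_b$. Within each of $I_0,\dots,I_k$ place first the right endpoints, in decreasing order of $a$, and then the left endpoints, in decreasing order of $b$. By (\ref{cond}) this gives a laminar family of at most $n-1$ intervals. Complete it to $n-1$ intervals by adding disjoint ones in $I_0$, to the left of all the others. By (\ref{covT}), the covariance matrix of $(T(t_j)/\sqrt n)_{j\le k}$ tends to $\Sigma$. Lemma \ref{l5} and the Lindeberg theorem now give the assertion.
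\end{proof}

The conditions (\ref{cond}) take a simpler form for the whole process. Let $\mathcal T$ be the set of continuous functions $h:[0,1]\to[0,\infty)$ with $h(0)=h(1)=0$ and total variation at most $1/2$. For $h\in\mathcal T$ let $G^h$ denote the centered Gaussian process with covariance (\ref{snake}).

\begin{theorem}\label{t3}
{\rm(a)} Consider a sequence of systems for which $\bar F_n$ converges pointwise to a continuous function $F$ on $[0,1]$. Then $(G_n)$ is tight in the Skorokhod space $D[0,1]$. Every weak limit point has continuous paths and is distributed as $G^h$ for some $h\in\mathcal T$.

{\rm(b)} Let $h\in\mathcal T$, and let $V(x)$ be the total variation of $h$ on $[0,x]$. There is a sequence of systems for which $G_n$ converges weakly to $G^h$ and
\[
\bar F_n(x)\to F(x)=2V(x)+\big(1-2V(1)\big)x\qquad(0\le x\le1).
\]
\end{theorem}

\begin{proof}
(a) The convergence of the monotone functions $\bar F_n$ is uniform. By (\ref{Aj}) and (\ref{chain}),
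\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ E\sup_{|s-t|\le\delta}|G_n(s)-G_n(t)|=0 .
\]
As $G_n(0)=0$, the sequence is tight and every limit point $G$ has continuous paths [see Billingsley (1968), Theorem 15.5]. By Theorem \ref{t2}, $G$ is centered Gaussian. By Theorem \ref{t1}, $E\sup G^4<\infty$, so the covariance $R(s,t)$ of $G$ is continuous. Put $h(x)=R(x,x)$, and note that $h(0)=h(1)=0$.

For any $0=t_0<t_1<\dots<t_{k+1}=1$, formula (\ref{Sigma}) shows that $h(t_j)$ is the sum of the $c_{ab}$ with $a<j\le b$. Hence
\[
\sum_{j=0}^k|h(t_{j+1})-h(t_j)|\le2\sum_{a<b}c_{ab}\le\frac12,
\]
and $h\in\mathcal T$. For $k=3$ the same formula gives $\Sigma_{13}=c_{03}$, $\Sigma_{12}=c_{03}+c_{02}$ and $\Sigma_{23}=c_{03}+c_{13}$, where $c_{02}c_{13}=0$. This means that
\begin{equation}\label{three}
R(s,t)=\min\{R(s,x),R(x,t)\}\qquad(0<s<x<t<1).
\end{equation}
By iteration, $R(s,t)=\min_iR(s_{i-1},s_i)$ for every partition $s=s_0<\dots<s_m=t$. Letting the mesh tend to zero yields (\ref{snake}).

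(b) Let $\nu_x(y)$ be the number of points in $[0,x]$ at which $h$ takes the value $y$. Banach's indicatrix theorem states that $\int_0^\infty\nu_x(y)\,dy=V(x)$. Call a level $y>0$ regular if $\nu_1(y)<\infty$ and $y$ is not a local extreme value of $h$. There are only countably many local extreme values, so almost every level is regular. For a regular level, $\{h\ge y\}$ consists of $\nu_1(y)/2$ disjoint nondegenerate intervals, whose endpoints are the solutions of $h=y$.

Consider the levels $y_j=(j+\vartheta)/(4n)$, $j\ge0$, where $0<\vartheta<1$. For $g\in L^1(0,\infty)$ the sum $(4n)^{-1}\sum_jg(y_j)$ converges to $\int g$ in $L^1(d\vartheta)$. Indeed, this holds for continuous $g$ of compact support, and the map from $g$ to the sum is a contraction between the $L^1$ spaces. By a diagonal argument we can choose $\vartheta=\vartheta_n$ such that all levels $y_j$ are regular and
\begin{equation}\label{riemann}
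\frac1{4n}\sum_j\nu_x(y_j)\to V(x)\qquad\text{for all rational }x\in[0,1].
\end{equation}
The components of the sets $\{h\ge y_j\}$ form a laminar family of $2nV(1)+o(n)\le n+o(n)$ intervals. Of these, $4n\min_{[s,t]}h+O(1)$ contain a given interval $[s,t]$.

If there are more than $n-1$ intervals, discard the excess, which is $o(n)$. If $m$ intervals are missing, add one short interval inside each of $((i-1)/m,i/m)$, $1\le i\le m$, containing none of the previous endpoints. We obtain a laminar family of $n-1$ intervals, and any point lies in at most one of the added ones. By (\ref{riemann}) and (\ref{covT}),
\[
\frac1nET(x)\to F(x),\qquad\frac1n\operatorname{Cov}\big(T(s),T(t)\big)\to\min_{[s,t]}h .
\]
The first limit holds for rational $x$, and then for all $x$ because $ET$ is monotone and $F$ is continuous. For the systems given by Lemma \ref{l5} it follows that $\bar F_n\to F$. By the Lindeberg theorem, the finite dimensional distributions of $G_n$ converge to those of $G^h$. Tightness was proved in (a).
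\end{proof}

The empirical process of an independent sample from a continuous distribution function $F$ has the limiting covariance $F(s)(1-F(t))$, $s\le t$. Every positive multiple of this covariance violates (\ref{three}), so no multiple of the Brownian bridge other than zero is a limit of $G_n$.

As an example, let $F^0$ be the arcsine distribution function and $h=\frac12\min(F^0,1-F^0)$. Then $V=F^0/2$ and $F=F^0$. For the systems in part (b), Theorem \ref{t1} shows that $F_n$ converges almost surely to the arcsine law, as it does for the powers. But now $G_n$ converges to $B(h(\cdot))$ for a standard Brownian motion $B$. The limiting fluctuations at $x$ and at $1-x$ coincide, and at $x=1/2$ they have the largest possible variance $1/4$.

The tree also appears in the central limit theorem for the random moments. For $h=0$ and $F=F^0$ the variance below is the one found by Chang, Kemperman and Studden (1993).

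\begin{corollary}
In the situation of Theorem \ref{t3}(a), let $G_n$ converge weakly to $G^h$ along a subsequence, and let $f\in C^1[0,1]$. Along this subsequence, $\sqrt n\,\big(\int f\,d\eta^--\int f\,d\bar F_n\big)$ converges to a centered normal distribution with variance
\[
\frac12\Big\{\int f^2dF-\Big(\int f\,dF\Big)^2\Big\}+2\iint_{s<t}f'(s)f'(t)\min_{[s,t]}h\ ds\,dt .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{l1} we may write $W_i=\Gamma_i/\sum_j\Gamma_j$, with independent Gamma variables of mean $2$ and variance $2$ which are independent of the nodes. The quantity in question equals
\[
\frac{n}{\sum_j\Gamma_j}\cdot\frac1{\sqrt n}\sum_{i=1}^n(\Gamma_i-2)\Big(f(X_i)-\int f\,dF_n\Big)-\int_0^1G_n(x)f'(x)\,dx .
\]
Since $F_n\to F$ almost surely, the Lindeberg theorem applies conditionally on the nodes. The conditional law of the first term converges to the centered normal distribution whose variance is the first summand above. The second term depends only on the nodes and converges weakly to $-\int G^hf'$. The two limits are thus independent, and their variances add.
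\end{proof}

The systems of Lemma \ref{l5} change with $n$, whereas the powers are the initial sections of one sequence. Our last theorem shows that the rate and the constant $1/4$ in Theorem \ref{t1} remain optimal for systems of the second kind. In this example the nodes accumulate at $1/2$.

\begin{theorem}\label{t4}
There are numbers $\varepsilon_1>\varepsilon_2>\dots>0$ with the following property. Put $u_0=1$, $u_1(x)=x$ and
\[
u_{2j}(x)=\frac1{(x-\frac12)^2+\varepsilon_j^2},\qquad u_{2j+1}(x)=\frac x{(x-\frac12)^2+\varepsilon_j^2}\qquad(j\ge1).
\]
Then $u_0,\dots,u_{2n-1}$ is a Chebyshev system for every $n$, and
\[
\sqrt n\,\big(F_n(\tfrac12)-\tfrac12\big)\to\cN(0,\tfrac14)\quad\text{in distribution.}
\]
In particular, no deterministic functions approximate $F_n$ uniformly with an error $o(n^{-1/2})$ in probability.
\end{theorem}

\begin{proof}
By partial fractions, the first $2n$ functions span $\mathcal R(q_n)$, where $q_n(x)=\prod_{j<n}\big((x-\frac12)^2+\varepsilon_j^2\big)$. Choose the decreasing numbers $\varepsilon_j$ successively, so that the distance in Lemma \ref{l4}, applied to $q_j$ and $y=1/2$, is at most $2^{-j}$.

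Let $m<n$. Up to a total variation error of $2^{1-m}$, the nodes of $\mathcal R(q_n)$ consist of the $m$ nodes of $\mathcal R(q_m)$ and the independent points $\frac12+\varepsilon_jY_j$, $m\le j<n$. So $nF_n(\frac12)$ can be coupled with a binomial variable with parameters $n-m$ and $1/2$, in such a way that they differ by at most $m$ with probability at least $1-2^{1-m}$. Let first $n\to\infty$ and then $m\to\infty$.
\end{proof}

\bigskip
\noindent{\Large References}
\bigskip

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

F. Bencs (2018). Christoffel--Darboux type identities for the independence polynomial. Combin. Probab. Comput. 27, 716--724.

P. Billingsley (1968). Convergence of Probability Measures. Wiley, New York.

M. Birke, H. Dette (2009). A note on random orthogonal polynomials on a compact interval. Proc. Amer. Math. Soc. 137, 3511--3522. arXiv:0809.4936.

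C. M. Canali, V. E. Kravtsov (1995). Normalization sum rule and spontaneous breaking of $U(N)$ invariance in random matrix ensembles. Phys. Rev. E 51, R5185.

F. C. Chang, J. H. B. Kemperman, W. J. Studden (1993). A normal limit theorem for moment sequences. Ann. Probab. 21, 1295--1309.

H. Dette, J. Nagel (2012). Distributions on unbounded moment spaces and random moment sequences. Ann. Probab. 40, 2690--2704.

H. Dette, D. Tomecki, M. Venker (2018). Universality in random moment problems. Electron. J. Probab. 23. arXiv:1709.02266.

H. Dette, D. Tomecki, M. Venker (2020). Random moment problems under constraints. Ann. Probab. 48, 672--713.

P. J. Forrester, J. L. Lebowitz (2014). Local central limit theorem for determinantal point processes. J. Stat. Phys. 157, 60--69.

F. Gamboa, L.-V. Lozada-Chang (2004). Large deviations for random power moment problem. Ann. Probab. 32, 2819--2837.

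F. Gamboa, A. Rouault (2010). Canonical moments and random spectral measures. J. Theoret. Probab. 23, 1015--1038.

O. J. Heilmann, E. H. Lieb (1972). Theory of monomer-dimer systems. Comm. Math. Phys. 25, 190--232.

S. Karlin, W. J. Studden (1966). Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York.

R. Kenyon (2014). Conformal invariance of loops in the double-dimer model. Comm. Math. Phys. 326, 477--497.

R. Killip (2008). Gaussian fluctuations for $\beta$ ensembles. Int. Math. Res. Not. 2008, rnn007.

T. Lam (2015). Dimers, webs, and positroids. J. London Math. Soc. 92, 633--656. Cited with the numbering of arXiv:1404.3317.

J.-F. Le Gall (2005). Random trees and applications. Probab. Surveys 2, 245--311.

L.-V. Lozada-Chang (2005). Large deviations on moment spaces. Electron. J. Probab. 10, 662--690.

A. Postnikov (2006). Total positivity, Grassmannians, and networks. arXiv:math/0609764.

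W. Rogosinski (1932). \"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen. Math. Z. 35, 93--121.

Independent random variables, individual eigenvalues and spacings in beta ensembles. Preprint, arXiv:2612.45702.

\endgroup

\end{document}
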